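# How far can regional source localization go with two sensors?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dandach and Bullo showed that three non-collinear sensors asymptotically identify the region containing a source, and that a network of only two sensors does so for its Voronoi regions. We ask whether a network of $N\ge3$ sensors admits $N$ regions of equal area that *every pair* of sensors can identify. In the plane the answer is yes for every placement: if the regions may be disconnected and may depend on the noise level $\sigma$, all pair errors tend to zero with $\sigma$. We prove matching lower bounds when some triangle of sensors lies well inside the environment. If the coordinates are algebraic and a distinguished angle of that triangle is an irrational multiple of $\pi$, the optimal error is $\Theta(1/\ln(1/\sigma))$. For a regular $N$-gon with $N\neq3,4,6$ and path loss exponent at most 3, it is $\sigma^{2/\varphi(N)+o(1)}$, where $\varphi$ is Euler's function. In three dimensions the analogous convergence fails. For a regular tetrahedron in a large ball, the worst triple has error bounded away from zero over all equal-volume partitions, even without noise.

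## I. Introduction

### A. Problem description and motivation

In regional localization [1], an environment is divided into one region per sensor, and received powers are used to decide which region holds a source. Two sensors cannot tell the source from its mirror image in the line joining them. This ambiguity is harmless when both points lie in the same region. That is why the two-sensor Voronoi partition has zero asymptotic error in [1], although the general convergence theorem there needs three sensors.

It is natural to try to extend this to larger networks by designing the regions. A successful design would let any two surviving sensors make the decision. Its regions must be nearly symmetric about all the lines through pairs of sensors, yet coarse enough to be resolved in noise. We determine how well these two demands can be reconciled.

### B. Literature review

The regional formulation is from [1], and sequential versions appear in [2]. The mirror ambiguity of range measurements is described in detail in [3]. Performance limits for signal strength localization are usually of Cramér–Rao type [4], [5]. Such bounds are local and do not see this ambiguity. We know of no result beyond the two-sensor lemma of [1] on removing it by the choice of regions.

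The underlying mathematics concerns groups of isometries. The planar isometry group is amenable, and amenability is a classical source of almost invariant sets [6]. In three dimensions, spectral gaps exclude such sets [7], [8]. The qualitative contrast below is an instance of this known dichotomy, which by itself gives no planar rates.

The closest quantitative work is that of Drogin and Hernández [9]. They prove local limit theorems for random planar isometries with Diophantine or certain algebraic rotations, through the density of values of integer polynomials at a point of the unit circle. Our Lemma V.1 is a density statement of that kind. Its Diophantine case adapts an argument of Konyagin [10]. Our regions are built from rotated periodic stripes, as in the pyjama problem [11], [12], and are analyzed by a Kakutani–Rokhlin tower argument.

### C. Contributions

Let $E(\sigma)$ be the optimal error of the worst pair, over all equal-area partitions. Let $\Pi(\varepsilon)$ be the least boundary length of such a partition whose noiseless pair errors are at most $\varepsilon$.

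We construct regions showing that $E(\sigma)\to0$ for every planar placement. Our lower bounds require a sensor triangle well inside the environment (Assumption II.1), with distinguished angle $\alpha$. Under that assumption we obtain the following.

| Placement | $E(\sigma)$ | $\Pi(\varepsilon)$ |
|---|---|---|
| Algebraic coordinates, $\alpha/\pi$ irrational | $\Theta(1/\ln(1/\sigma))$ | $\exp(\Theta(1/\varepsilon))$ |
| Regular $N$-gon, $N\ne3,4,6$ | $\sigma^{2/\varphi(N)+o(1)}$ for path loss exponent $\beta\le3$ | $\Theta(\varepsilon^{1-\varphi(N)/2})$ |

For almost every placement satisfying the assumption, $E(\sigma)$ lies between two negative powers of $\ln(1/\sigma)$. We do not determine the exact power. Under the same assumption, no fixed equal-area partition has vanishing error unless $\alpha$ is a multiple of $\pi/6$ or $\pi/4$. Finally, we give a three-dimensional example in which no equal-volume partition makes all triples accurate.

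### D. Paper organization

Section II states the problem, and Section III describes what a pair of sensors can and cannot resolve. Section IV constructs the regions and the decision rule. Section V proves the rates. Section VI treats three dimensions, and Section VII concludes. The number-theoretic lemma is proved in the appendix.

## II. Problem formulation

Let $C\subset\mathbb R^2=\mathbb C$ be compact with area $A>0$, and let $x_1,\dots,x_N\in C$ be distinct, with $N\ge3$. The source $s$ is uniform on $C$. As in [1], sensor $i$ reads the log-power

$$z_i=\mu_i(s)+\sigma n_i,\qquad \mu_i(y)=\ln(Pd_0)-\ln(d_0+|y-x_i|^\beta),$$

where $P,d_0>0$, $\beta>2$, and the $n_i$ are independent standard normal variables. Taking $k$ independent readings per sensor amounts to replacing $\sigma$ by $\sigma/\sqrt k$.

A *balanced partition* is a Borel map $w:C\to\{1,\dots,N\}$ whose regions $W_j=w^{-1}(j)$ all have area $A/N$. Balance excludes the trivial solution with one dominant region. Regions need not be connected. The convention $x_i\in W_i$ concerns a null set and affects no probability.

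For $\sigma\ge0$, let $e_{ij}(w,\sigma)$ be the error probability of the MAP estimate of $w(s)$ from $(z_i,z_j)$. No other rule based on this pair does better. The pair must name the region: the answer "outside my neighborhood" of [1, Algorithm 2] is not available. Define

$$e(w,\sigma)=\max_{i<j}e_{ij}(w,\sigma),\qquad E(\sigma)=\inf_w e(w,\sigma),$$

$$\Pi(\varepsilon)=\inf\{\operatorname{Per}(w):e(w,0)\le\varepsilon\}.$$

The infima are over balanced partitions, and $\operatorname{Per}(w)$ is the sum of the De Giorgi perimeters of the regions in the interior of $C$. Since noise can be simulated, $e(w,\sigma)\ge e(w,0)$.

We write $R_{ij}$ for the reflection in the line $x_ix_j$, $\tau_v$ for translation by $v$, and $m=\binom N2$. The distance from a real number $t$ to $\mathbb Z$ is $\|t\|$. Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ may depend on $C$, the sensors, the signal model and the exponent $\gamma$ introduced below. They never depend on $\sigma$, $\varepsilon$ or the partition. Rates refer to sufficiently small $\sigma$ and $\varepsilon$.

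A lower bound needs room for mirror images. For example, if three sensors are the corners of a triangular environment, there is no ambiguity at all. The next assumption is used only for lower bounds.

**Assumption II.1 (Interior triangle).** The sensors $x_1,x_2,x_3$ are non-collinear. If $h$ is the distance from $x_1$ to the line $x_2x_3$, then $C$ contains the closed disc with center $x_1$ and radius $r_0+24h$, for some $r_0$ with $\pi r_0^2>A/N$.

We denote the angle of this triangle at $x_1$ by $\alpha$, and put $\lambda=\exp(2\mathrm i\alpha)$.

## III. Preliminary properties of regional localization for two sensors

For an isometry $g$, let

$$\Delta(g)=\operatorname{area}\{y\in C: gy\in C,\ w(gy)\ne w(y)\}.$$

**Lemma III.1 (What a pair cannot resolve).** There is $c_0>0$ such that, for every $w$ and $\sigma\ge0$,

$$\Delta(R_{ij})\le2A\,e(w,\sigma),\qquad \Delta(\tau_v)\le4A\,e(w,\sigma)\quad\text{if }|v|\le c_0\sigma .$$

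*Proof.* Let $q(y)$ be the error probability of the pair $i,j$ when $s=y$. If $w(y)\ne w(y')$, the decisions $w(y)$ and $w(y')$ are disjoint events. Hence $q(y)+q(y')\ge1-\mathrm{TV}$, where TV is the total variation distance between the two laws of $(z_i,z_j)$.

For $y'=R_{ij}y$ this distance is zero. For $y'=y+v$ with $|v|\le c_0\sigma$ it is at most $1/2$ if $c_0$ is small, because the $\mu_i$ are Lipschitz. Integrate over the set defining $\Delta$ and use $\int_Cq\le A\,e(w,\sigma)$. ∎

Put $\gamma_0=\min\{1,2/(\beta-1)\}$ and fix $0<\gamma<\gamma_0$.

**Lemma III.2 (What a pair can resolve).** Fix a closed half-plane bounded by the line $x_ix_j$, and let $s'$ be whichever of $s$ and $R_{ij}s$ lies in it. There is an estimate $\hat s$, computed from $(z_i,z_j)$, with $\mathbb E|\hat s-s'|^\gamma\lesssim\sigma^\gamma$.

*Proof.* Let $r_i=|s-x_i|$. Clip $z_i$ to the interval of noiseless readings for distances in $[0,\operatorname{diam}C]$, and invert the model to get $\hat r_i$. Then $|\hat r_i^\beta-r_i^\beta|\lesssim\sigma|n_i|$. Since $|a^p-b^p|\ge b^{p-1}|a-b|$ for $a,b\ge0$ and $p\ge1$,

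$$|\hat r_i^2-r_i^2|\lesssim\sigma|n_i|\,r_i^{2-\beta}.$$

In coordinates with $x_i=(0,0)$ and $x_j=(d,0)$, we have $s'=(s_1,|s_2|)$, where

$$s_1=\frac{r_i^2-r_j^2+d^2}{2d},\qquad |s_2|=\sqrt{(r_i^2-s_1^2)_+}.$$

Define $\hat s$ by substituting $\hat r_i,\hat r_j$. Using $|\hat s_2-|s_2||\le|\hat s_2^2-s_2^2|/|s_2|$, we get

$$|\hat s-s'|\lesssim\sigma\,\frac{|n_i|r_i^{2-\beta}+|n_j|r_j^{2-\beta}}{|s_2|}.$$

In polar coordinates $(r,\phi)$ about either sensor, $(r^{1-\beta}/|\sin\phi|)^\gamma$ is integrable on bounded sets, because $\gamma<1$ and $\gamma(\beta-1)<2$. ∎

## IV. Decision making with an arbitrary pair of sensors

Write $R_{ij}y=a_{ij}\bar y+b_{ij}$, where $|a_{ij}|=1$. For an integer $L\ge1$, define the set of directions

$$U=\Big\{\prod_{i<j}a_{ij}^{k_{ij}}:\ k_{ij}\in\mathbb Z,\ |k_{ij}|\le L\Big\}.$$

Suppose that the real numbers $\xi\ge1$ and $\eta\ge0$ satisfy

$$\|\xi\operatorname{Re}(ub_{ij})\|\le\eta\qquad\text{for all }u\in U,\ i<j. \tag{1}$$

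For $y\in\mathbb C$, set

$$F(y)=\min_{u\in U}\|\xi\operatorname{Re}(uy)\|,\qquad H(r)=\operatorname{Prob}[F(s)\le r],\qquad G=H\circ F.$$

Each sublevel set of $F$ is a union of rotated periodic stripes. For $\theta\in[0,1)$ define

$$w_\theta(y)=1+\lfloor N\operatorname{frac}(G(y)+\theta)\rfloor .$$

---

**Algorithm #1:** *Two-sensor decision*

**Network:** any pair $\{i,j\}$, with regions given by $w_\theta$

1. Exchange $z_i$ and $z_j$.
2. Compute $\hat s$ as in Lemma III.2.
3. **Return** the decision $w_\theta(\hat s)$.

---

**Lemma IV.1 (Performance of stripe regions).** Every $w_\theta$ is balanced on $C$. For each $\sigma\ge0$ there is $\theta$ such that

$$e(w_\theta,\sigma)\lesssim\frac1L+|U|\eta+(|U|\xi\sigma)^\gamma,\qquad \operatorname{Per}(w_\theta)\lesssim|U|\xi .$$

The constants do not depend on $L,\xi,\eta$. If $U$ is a group, the term $1/L$ can be omitted.

*Proof.* Fix a disc $\mathbb D\supset C$ centered at $0$.

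*Balance.* For $r<r'$, the set $\{r<F\le r'\}\cap\mathbb D$ is covered by $O(|U|\xi)$ strips of width $(r'-r)/\xi$. So $H$ is $O(|U|)$-Lipschitz, and $G$ is $O(|U|\xi)$-Lipschitz. As $H$ is continuous, $G(s)$ is uniform on $[0,1]$, and $w_\theta$ is balanced.

*Reflections reduce to rotations.* Fix a pair and drop its indices. We have

$$\operatorname{Re}(uRy)=\operatorname{Re}(\bar ua^{-1}y)+\operatorname{Re}(ub).$$

Since $U$ is closed under conjugation, (1) gives

$$|F(Ry)-F(a^{-1}y)|\le\eta. \tag{2}$$

*Rotations change little.* Write $U=\bigcup_{|k|\le L}a^kV$, where $V$ consists of the products over the other pairs. Fix $r$ and let

$$Y_k=\Big\{y\in\mathbb D:\min_{u\in V}\|\xi\operatorname{Re}(ua^ky)\|\le r\Big\}=a^{-k}Y_0 .$$

Within $\mathbb D$, the sets $\{F(y)\le r\}$ and $\{F(a^{-1}y)\le r\}$ are $\bigcup_{k=-L}^{L}Y_k$ and $\bigcup_{k=-L-1}^{L-1}Y_k$. They have equal area, and the second minus the first is

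$$Z=Y_{-L-1}\setminus\bigcup_{k=-L}^LY_k .$$

The rotated copies $a^{-j}Z$, $0\le j\le2L+1$, are pairwise disjoint. Indeed, if $j<j'$, then $a^{-j'}Z$ lies in $Y_{j'-L-1}$, which $a^{-j}Z$ avoids. The symmetric difference of the two sublevel sets therefore has area at most $\operatorname{area}(\mathbb D)/(L+1)$. Integrating against $dH(r)$ gives

$$\int_{\mathbb D}|G(a^{-1}y)-G(y)|\,dy\le\frac{\operatorname{area}(\mathbb D)}{L+1}.$$

If $U$ is a group, the integrand is zero. Together with (2),

$$\mathbb E|G(Rs)-G(s)|\lesssim1/L+|U|\eta. \tag{3}$$

*Choice of $\theta$.* Let $\theta$ be uniform. Any two points $y,y'$ receive different labels with probability at most $N|G(y)-G(y')|$. By Lemma III.2 and $\min(1,t)\le t^\gamma$,

$$\mathbb E|G(\hat s)-G(s')|\lesssim(|U|\xi\sigma)^\gamma .$$

Combining this with (3), the errors of Algorithm #1, summed over all pairs, satisfy the claimed bound on average over $\theta$. The coarea formula gives

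$$\int_0^1\operatorname{Per}(w_\theta)\,d\theta\le2N\int_C|\nabla G|\lesssim|U|\xi .$$

By Markov's inequality, some $\theta$ satisfies both bounds up to a factor 3. ∎

## V. Convergence rates and their optimality

The lower bounds rest on one observation. An accurate partition is nearly invariant under each reflection, hence under short products of reflections. If short products approximate every translation, the partition must be nearly constant, which contradicts balance.

A *walk* is a sequence of complex numbers that starts at $0$, stays in $\{|z|\le5\}$, and at each step either multiplies by $\lambda^{\pm1}$ or adds $\pm1$. For $0<\delta\le1/4$, let $\ell(\delta)\in[1,\infty]$ be the least $n$ such that every $\zeta$ with $|\zeta|\le1/2$ is within $\delta$ of the endpoint of a walk of at most $n$ steps.

Call $\alpha$ *Diophantine* if there are $c>0$ and a positive integer $\kappa$ with $|\lambda^q-1|\ge cq^{-\kappa}$ for all $q\ge1$. Almost every angle is Diophantine.

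**Lemma V.1 (Length of walks).**

(a) If $\lambda$ is a primitive $q$th root of unity and $\nu=\varphi(q)/2\ge2$, then $\ell(\delta)\lesssim\delta^{-1/(\nu-1)}$.

(b) If $\lambda$ is algebraic and not a root of unity, then $\ell(\delta)\lesssim\ln(1/\delta)$.

(c) If $\alpha$ is Diophantine, then $\ell(\delta)\lesssim(\ln(1/\delta))^b$ for some $b=b(\kappa)$.

(d) If $\lambda^4\ne1$ and $\lambda^6\ne1$, then $\ell(\delta)<\infty$ for every $\delta$.

This is proved in the appendix. We now turn walks into lower bounds by a path argument of the kind used for Poincaré inequalities on groups.

**Lemma V.2 (Transport of labels).** Under Assumption II.1, every balanced $w$ and every $\delta$ with $\ell(\delta)<\infty$ satisfy

$$1\lesssim e(w,\sigma)\,\big(\ell(\delta)+\delta/\sigma\big)\qquad(\sigma>0), \tag{4}$$

$$1\lesssim e(w,0)\,\ell(\delta)+\delta\operatorname{Per}(w). \tag{5}$$

If $\ell(\delta)<\infty$ for every $\delta$, then $e(w,0)>0$.

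*Proof.* Put $x_1=0$, and orient the plane so that $\rho=R_{13}R_{12}$ is multiplication by $\lambda$. The map $\rho'=R_{23}R_{12}$ is a nontrivial rotation about $x_2$. Nontrivial rotations with different centers do not commute, so

$$\rho\rho'\rho^{-1}\rho'^{-1}=\tau_t\quad\text{with }t\ne0 .$$

This word has eight reflections. Two are $R_{23}$, which changes the modulus of a point by at most $2h$. The other six preserve the modulus. Thus $|t|\le4h$, and no initial part of the word or of its inverse increases a modulus by more than $4h$.

Let $B=\{|y|\le r_0\}$ and $e=e(w,\sigma)$, with $\sigma\ge0$. Define

$$\psi(v)=\operatorname{area}\{y\in B:y+v\in B,\ w(y+v)\ne w(y)\},$$

$$\omega(r)=\sup_{|v|\le r}\operatorname{area}\{y\in B:w(y+v)\ne w(y)\}\qquad(r\le h).$$

Let $|v|\le|t|/2$. Take a walk of at most $\ell(\delta)$ steps ending at $v'/t$, where $|v'-v|\le\delta|t|$. Replace its steps by $\rho^{\pm1}$ and $\tau_{\pm t}$. Their composition is $y\mapsto\lambda^ky+v'$, with $|k|\le\ell(\delta)$. Applying $\rho^{-k}$ first expresses $\tau_{v'}$ as a product of at most $10\ell(\delta)$ reflections.

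For $y\in B$, every intermediate image has modulus at most $r_0+5|t|+4h\le r_0+24h$, so it lies in $C$. Isometries preserve area. By Lemma III.1, each reflection in the product changes the label for a set of starting points of area at most $2Ae$. Accounting for the last displacement, from $y+v'$ to $y+v$, we get

$$\psi(v)\le20Ae\,\ell(\delta)+\omega(\delta|t|).$$

Convexity of $B$ gives $\psi(kv)\le k\psi(v)$ for positive integers $k$. So the same bound holds, up to a constant, for all $|v|\le2r_0$, and $\psi$ vanishes elsewhere. On the other hand, writing $|\cdot|$ for area,

$$\int\psi(v)\,dv=|B|^2-\sum_j|B\cap W_j|^2\ge|B|\,\big(|B|-A/N\big)>0 .$$

Therefore

$$1\lesssim e\,\ell(\delta)+\omega(\delta|t|). \tag{6}$$

Splitting a translation into steps of length at most $c_0\sigma$, Lemma III.1 gives $\omega(r)\lesssim(1+r/\sigma)e$. This proves (4). The translation estimate for functions of bounded variation gives $\omega(r)\le r\operatorname{Per}(w)$, which proves (5). Finally, $\omega(r)\to0$ as $r\to0$ by continuity of translation in $L^1$. So (6) excludes $e(w,0)=0$ when $\ell$ is always finite. ∎

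We can now prove the main results. The first needs no assumption on the placement.

**Theorem V.3 (Two sensors suffice in the plane).** For any $N\ge3$ distinct sensors,

$$E(\sigma)\lesssim\left(\frac{\ln\ln(1/\sigma)}{\ln(1/\sigma)}\right)^{1/(m-1)}.$$

*Proof.* Take the line $x_1x_2$ as the real axis. Then $a_{12}=1$ and $|U|\le(2L+1)^{m-1}$.

Dirichlet's approximation theorem states that, for reals $t_1,\dots,t_n$ and an integer $Q\ge1$, some integer $1\le\xi\le Q^n$ satisfies $\|\xi t_k\|\le1/Q$ for all $k$. Apply it to the $m|U|$ numbers in (1), with $Q=L|U|$. For $L\ge2$ we obtain

$$|U|\eta=1/L,\qquad \ln(|U|\xi)\lesssim L^{m-1}\ln L .$$

Choose $L=\lfloor c(\ln(1/\sigma)/\ln\ln(1/\sigma))^{1/(m-1)}\rfloor$, with $c$ small enough that $|U|\xi\le\sigma^{-1/2}$. Lemma IV.1 finishes the proof. ∎

The dependence of the regions on $\sigma$ is usually unavoidable.

**Theorem V.4 (No fixed partition works).** Suppose Assumption II.1 holds and $\alpha$ is not an integer multiple of $\pi/6$ or $\pi/4$. Then every balanced $w$ has $\inf_{\sigma\ge0}e(w,\sigma)>0$.

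*Proof.* The hypothesis says that $\lambda^6\ne1$ and $\lambda^4\ne1$. Lemmas V.1(d) and V.2 give $e(w,0)>0$, and $e(w,\sigma)\ge e(w,0)$. ∎

**Theorem V.5 (The logarithmic barrier).** Suppose Assumption II.1 holds.

(a) If all sensors have algebraic coordinates and $\alpha/\pi$ is irrational, then

$$E(\sigma)\asymp\frac1{\ln(1/\sigma)},\qquad \ln\Pi(\varepsilon)\asymp\frac1\varepsilon .$$

(b) If $\alpha$ is Diophantine, with no condition on the coordinates, then $E(\sigma)\gtrsim(\ln(1/\sigma))^{-b}$ for some $b<\infty$.

*Proof.* In (a), $\lambda$ is algebraic and not a root of unity. Both lower bounds on $E$ follow from (4) with $\delta=\sigma$ and Lemma V.1. For $\Pi$, use (5) with $\delta=\exp(-c/\varepsilon)$. If $c$ is small, the first term can be absorbed into the left side, leaving $\operatorname{Per}(w)\gtrsim\exp(c/\varepsilon)$.

For the upper bounds in (a), let $K\subset\mathbb C$ be a number field that is closed under conjugation and contains all $a_{ij},b_{ij}$. Fix an integral basis $t_1,\dots,t_n$ of $K\cap\mathbb R$. Choose a positive integer $q$ such that all $qa_{ij}^{\pm1}$ and $qb_{ij}$ are algebraic integers, and put $J=2q^{mL+1}$.

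For $u\in U$, the number $J\operatorname{Re}(ub_{ij})$ is an algebraic integer of $K\cap\mathbb R$, and all its conjugates have modulus at most $\exp(O(L))$. It is therefore an integer combination of $t_1,\dots,t_n$ with coefficients of size at most $\exp(O(L))$.

The number $n$ does not depend on $L$. Apply Dirichlet's theorem to $t_1,\dots,t_n$ with a sufficiently large $Q=\exp(O(L))$, and multiply the resulting integer by $J$. This gives (1) with

$$|U|\eta\le1/L,\qquad |U|\xi\le\exp(O(L)).$$

In Lemma IV.1, take $L=\lfloor c\ln(1/\sigma)\rfloor$ with $c$ small to bound $E$. Take $\sigma=0$ and $L=\lceil c'/\varepsilon\rceil$ with $c'$ large to bound $\Pi$. ∎

In case (a), at a fixed noise level per reading, error $\varepsilon$ thus takes $\exp(\Theta(1/\varepsilon))$ readings per sensor with the best regions. Three non-collinear sensors need only polynomially many. Indeed, $s$ is an affine function of their squared distances, each of which can be estimated with mean error $O(\sigma^{2/\beta})$. So a partition into parallel strips gives a triple the error $O(\sigma^{2/\beta})$.

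**Remark V.6 (Integer coordinates).** For sensors on the integer grid, $\lambda\in\mathbb Q(\mathrm i)$. Hence $\alpha/\pi$ is irrational unless $\alpha$ is $45^\circ$, $90^\circ$ or $135^\circ$. For example, let $N=3$, $x_1=(0,0)$, $x_2=(1,0)$, and let $C$ be the disc of radius 60 about $x_1$.

- If $x_3=(1,1)$, we can take $U=\{\pm1,\pm\mathrm i\}$, $\xi=1$ and $\eta=0$. The noiseless error is zero and $E(\sigma)\lesssim\sigma^\gamma$.
- If $x_3=(1,2)$, Assumption II.1 holds with $h=1$ and $r_0=36$, and $E(\sigma)\asymp1/\ln(1/\sigma)$.

Between these two behaviors lies an infinite family of exponents.

**Theorem V.7 (Regular polygons).** Let $x_1,\dots,x_N$ be the consecutive vertices of a regular $N$-gon. If $N\in\{3,4,6\}$, some balanced partition has $e(w,0)=0$. For every other $N$, under Assumption II.1,

$$\sigma^{2/\varphi(N)}\lesssim E(\sigma)\le\sigma^{2/(\varphi(N)+(\beta-3)_+)-o(1)},\qquad \Pi(\varepsilon)\asymp\varepsilon^{1-\varphi(N)/2}.$$

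In particular, $E(\sigma)=\sigma^{2/\varphi(N)+o(1)}$ for these $N$ when $2<\beta\le3$.

*Proof.* Put $\nu=\varphi(N)/2$. Normalize the vertices to be the $N$th roots of unity, which changes only constants. Then

$$R_{ij}y=x_i+x_j-x_ix_j\bar y .$$

For $L=2N$, the set $U$ is a finite group. The numbers $2\operatorname{Re}(ub_{ij})$ lie in $\mathbb Z[t]$, where $t=2\cos(2\pi/N)$. This ring has the basis $1,t,\dots,t^{\nu-1}$.

If $N\in\{3,4,6\}$, then $\nu=1$. We take $\xi=2$ and $\eta=0$, and Lemma IV.1 gives zero noiseless error.

Otherwise $\nu\ge2$. Dirichlet's theorem for $t,\dots,t^{\nu-1}$ gives (1) with $\xi\le2Q^{\nu-1}$ and $\eta\lesssim1/Q$. Lemma IV.1 yields a partition with

$$e(w,\sigma)\lesssim Q^{-1}+(\sigma Q^{\nu-1})^\gamma,\qquad\operatorname{Per}(w)\lesssim Q^{\nu-1}.$$

Taking $\sigma=0$ and $Q\asymp1/\varepsilon$ bounds $\Pi$. Taking $Q=\lceil\sigma^{-1/(\nu-1+1/\gamma_0)}\rceil$ gives $E(\sigma)\lesssim Q^{-\gamma/\gamma_0}$. Since $\gamma<\gamma_0$ is arbitrary and $2(\nu-1+1/\gamma_0)=\varphi(N)+(\beta-3)_+$, the upper bound on $E$ follows.

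For the lower bounds, $\alpha=\pi/N$, so Lemma V.1(a) applies with $q=N$. Use (4) with $\delta=\sigma^{1-1/\nu}$. Use (5) with $\delta=(c'\varepsilon)^{\nu-1}$, where $c'$ is large enough to absorb the first term. ∎

## VI. An example in three dimensions

Consider the same model in a compact $C\subset\mathbb R^3$ of volume $A$, with $N\ge4$ regions of equal volume. Three non-collinear sensors determine the source up to reflection in their plane. The analogue of Theorem V.3 would say that suitable regions make every triple accurate. This is false.

We use the theorem of Bourgain and Gamburd [7] in the following form, obtained by lifting to $SU(2)$. If finitely many rotations $g$ with algebraic entries generate a dense subgroup of $SO(3)$, then every $f\in L^2(S^2)$ with mean $\bar f$ satisfies

$$\|f-\bar f\|_2^2\lesssim\sum_g\|f\circ g-f\|_2^2, \tag{7}$$

with a constant that depends only on the rotations.

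**Theorem VI.1 (Three sensors do not suffice in space).** Let $x_1,\dots,x_4$ have algebraic coordinates and span a tetrahedron with no dihedral angle in $\pi\mathbb Q$. Suppose $C$ contains the balls $B_1,B_2$ of some radius $r_0$ about $x_1,x_2$, and $\operatorname{vol}(B_1\cap B_2)>A/N$. Then there is $c>0$ such that, for every balanced partition and every $\sigma\ge0$, some triple of these four sensors has MAP error at least $c$.

*Proof.* Let $e$ be the largest of the four errors. As in Lemma III.1, each face reflection $R$ has $\Delta(R)\le2Ae$.

The product of two face reflections at $x_1$ is a rotation of infinite order about an edge, and it has algebraic entries. The closed group generated by these products contains all rotations about two distinct axes, so it is $SO(3)$. The reflections preserve $B_1$, so each product changes the label on a subset of $B_1$ of volume at most $4Ae$.

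Apply (7) to each $f_j=\mathbf 1_{W_j}$ on each sphere about $x_1$, then sum over $j$ and integrate over the radius. With $\bar f_j$ denoting spherical means,

$$\int_{B_1}\big(1-\max_j\bar f_j\big)\le\int_{B_1}\Big(1-\sum_j\bar f_j^2\Big)=\sum_j\int_{B_1}(f_j-\bar f_j)^2\lesssim e .$$

So on $B_1$, outside a set of volume $O(e)$, the label $w$ equals a function $w_1(r_1)$ of the distance to $x_1$. Likewise it equals a function $w_2(r_2)$ on $B_2$.

Let $d=|x_1-x_2|$. The map $y\mapsto(r_1,r_2)$ sends volume on $B_1\cap B_2$ to the measure with density $2\pi r_1r_2/d$ on the open convex set

$$\Omega=\{|r_1-r_2|<d<r_1+r_2,\ r_1<r_0,\ r_2<r_0\}.$$

Independently of $w$, fix finitely many open rectangles $I\times I'$ with closures in $\Omega$, whose union is connected and has mass greater than $A/N$.

On each rectangle, $w_1(r_1)=w_2(r_2)$ outside a set of measure $O(e)$. Fixing a suitable $r_2$ by Fubini's theorem shows that $w_1$ is constant on $I$ outside a set of measure $O(e)$. If $e$ is small enough, overlapping rectangles have the same constant, so all the rectangles do. For sufficiently small $e$, one region then has volume greater than $A/N$, a contradiction. ∎

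The hypotheses hold for the regular tetrahedron with vertices $(1,1,1)$, $(1,-1,-1)$, $(-1,1,-1)$, $(-1,-1,1)$ in any sufficiently large concentric ball. Its dihedral angle $\arccos(1/3)$ is not in $\pi\mathbb Q$, because $2/3$ is not an algebraic integer.

## VII. Conclusion

In the plane, the three-sensor requirement of [1] can be lowered to any two sensors by using finely interleaved regions adapted to the noise. When a sensor triangle lies well inside the environment, the cost depends on the arithmetic of the placement. It is exponential in $1/\varepsilon$ for algebraic placements with $\alpha/\pi$ irrational, and polynomial for regular polygons. In space, the corresponding reduction from four sensors to three can be impossible. We have not determined the exact power of the logarithm for almost every placement, or the noise exponent for regular polygons when $\beta>3$.

## Appendix: Proof of Lemma V.1

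Since $\ell$ is monotone, it suffices to treat small $\delta$. Throughout, $\zeta$ is a target with $|\zeta|\le1/2$. We first show that walks can be kept bounded.

**Ordering property.** *Let $|z|\le1$, and let $v=\sum_{|k|\le L}c_k\lambda^k$ have integer coefficients and $|v|\le2$. A walk at $z$ can be continued to $z+v$ in at most $(2L+1)\sum|c_k|$ steps.*

The Steinitz lemma [13] says that planar vectors of norm at most 1 with sum zero can be ordered so that all partial sums have norm at most 2. Apply it to the unit vectors $\pm\lambda^k$ that make up $v$, together with two copies of $-v/2$. After these two copies are deleted, the partial sums have norm at most 4. To add $\pm\lambda^k$, multiply by $\lambda^{-k}$, add $\pm1$, and multiply by $\lambda^k$. The modulus never exceeds 5, which proves the property.

**Proof of (a).** Embed the ring of integers $\mathbb Z[\lambda]$ as a lattice in $\mathbb C^\nu$, with the given inclusion as the first coordinate. Choose a compact $\Omega$ with $\mathbb C^\nu=\mathbb Z[\lambda]+\Omega$. Then $\mathbb C^\nu=\mathbb Z[\lambda]+u\Omega$ for every unit $u$.

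By Dirichlet's unit theorem, the vectors of logarithmic moduli of units form a full lattice in the hyperplane of coordinate sum zero. So we can choose $u$ such that, on $u\Omega$, the first coordinate has modulus at most $\delta$ and the others are $O(\delta^{-1/(\nu-1)})$.

Take $v\in\mathbb Z[\lambda]$ with $(\zeta,0,\dots,0)\in v+u\Omega$. Then $|v-\zeta|\le\delta$. All conjugates of $v$, and hence its coefficients in the power basis, are $O(\delta^{-1/(\nu-1)})$. Apply the ordering property.

**Proof of (b).** Let $K=\mathbb Q(\lambda)$, and let $\mathfrak p_0$ be the complex place given by $K\subset\mathbb C$. Let $S$ consist of the archimedean places and the finite places with $|\lambda|_{\mathfrak p}\ne1$. We use the ordinary modulus at archimedean places. By Kronecker's theorem, some $\mathfrak p_1\in S$ has $|\lambda|_{\mathfrak p_1}>1$. Necessarily $\mathfrak p_1\ne\mathfrak p_0$.

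We use two standard facts [14]. The ring $O_S$ of $S$-integers is discrete and cocompact in $K_S=\prod_{\mathfrak p\in S}K_{\mathfrak p}$. Also, by the $S$-unit theorem, some $S$-unit $u$ has $|u|_{\mathfrak p}<1$ for all $\mathfrak p\in S\setminus\{\mathfrak p_1\}$.

The ring $O_S$ is the integral closure of the finitely generated ring $\mathbb Z[\lambda^{\pm1}]$, so it is a finite module over that ring. Hence $\Lambda=qO_S\subset\mathbb Z[\lambda^{\pm1}]$ for some positive integer $q$. The lattice $\Lambda$ is invariant under $u^{\pm1}$ and $\lambda^{\pm1}$.

Choose a compact $\Omega$ with $K_S=\Lambda+\Omega$. After multiplying $\Omega$ by a power of $u$, its coordinates away from $\mathfrak p_1$ have absolute value at most $1/4$. Call $v\in\Lambda$ *reduced* if $|v|_{\mathfrak p}\le1$ for all $\mathfrak p\in S\setminus\{\mathfrak p_1\}$.

*Approximation.* The point of $K_S$ with coordinate $\zeta$ at $\mathfrak p_0$ and zero elsewhere lies in $v+u^j\Omega$ for some $v\in\Lambda$. For a suitable $j=O(\ln(1/\delta))$, this $v$ is reduced and satisfies

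$$|v-\zeta|\le\delta,\qquad |v|_{\mathfrak p_1}\le\delta^{-O(1)}.$$

*Descent.* Given a reduced $v$, consider the point with coordinate $\lambda^{-1}v$ at $\mathfrak p_1$ and zero elsewhere. It lies in $v'+\Omega$ for some $v'\in\Lambda$. Then $v'$ is reduced and

$$|v'|_{\mathfrak p_1}\le|v|_{\mathfrak p_1}/|\lambda|_{\mathfrak p_1}+O(1).$$

The element $v-\lambda v'\in\Lambda$ is bounded at every place of $S$, so it belongs to a fixed finite set. Its complex modulus is at most 2. By the ordering property, a walk at $v'$ reaches $v$ in $O(1)$ steps: multiply by $\lambda$, then add $v-\lambda v'$.

After $O(\ln(1/\delta))$ descents we reach a reduced element that is bounded at $\mathfrak p_1$ too. It lies in a fixed finite set, so it can be reached from $0$ in $O(1)$ steps. Reversing the descent gives the required walk.

**Proof of (c).** Set $D=\lceil6\log_2(1/\delta)\rceil$ and $L=D^{2\kappa+6}$. For small $\delta$ we have $L\le1/\delta$. For $c\in\mathbb R^L$, put $Tc=\sum_{k=0}^{L-1}c_k\lambda^k$, and give $\mathbb R^L$ the Euclidean norm

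$$\big(L^{-4}|c|^2+\delta^{-2}|Tc|^2\big)^{1/2}.$$

We claim that every nonzero integer vector has dual norm greater than $L$.

The claim suffices. Banaszczyk's theorem [15] states that, in dimension $L$, the covering radius of a lattice times the length of its shortest nonzero dual vector is at most $L/2$. So $\mathbb Z^L$ has covering radius at most $1/2$. Since $\lambda$ is not real, $\zeta=Tc$ for a real vector $c$ with $|c|=O(1)$. A nearest integer vector $c'$ satisfies $|Tc'-\zeta|\le\delta/2$ and $|c'|\lesssim L^2$. The ordering property gives $\ell(\delta)\lesssim L^4$.

To prove the claim, let $J\in\mathbb Z^L$ have dual norm at most $L$. Then some $\xi\in\mathbb C$ with $|\xi|\le L/\delta\le\delta^{-2}$ satisfies

$$|J_k-\operatorname{Re}(\xi\lambda^k)|\le1/L\qquad(0\le k<L). \tag{8}$$

*Step 1: recurrences.* For $|x|=1$, the $2^{D+1}$ subset sums of $1,x,\dots,x^D$ lie in a disc of radius $D+1$. Two of them are therefore within $O(D2^{-D/2})\le\delta^2/4$ of each other. So there are nonzero polynomials $f_1,f_2$, of degree at most $D$ and with coefficients in $\{0,\pm1\}$, such that

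$$|f_1(\lambda)|\le\delta^2/4,\qquad|f_2(\lambda^{D^2})|\le\delta^2/4 .$$

Dividing by a power of $x$, we may assume $f_1(0)\ne0$. Put $f_3(x)=f_2(x^{D^2})$, and let $\mathsf S$ be the shift on sequences. By (8), every defined entry of $f_1(\mathsf S)J$ or $f_3(\mathsf S)J$ is an integer of modulus at most $1/4+(D+1)/L<1$. All these entries therefore vanish.

Extend $J$ to an infinite sequence by the recurrence $f_1(\mathsf S)J=0$. The sequence $f_3(\mathsf S)J$ obeys the same recurrence, and its first $D$ entries vanish, so it is zero. Hence $f(\mathsf S)J=0$ for $f=\gcd(f_1,f_3)$.

*Step 2: the roots of $f$.* Each root $x$ of $f$ is a nonzero algebraic integer of degree at most $D$. The roots of $f_2$ have modulus less than 2, so all conjugates of $x$ have modulus less than $2^{1/D^2}$. The logarithmic Mahler measure of $x$ is thus at most $(\ln2)/D$.

By Dobrowolski's theorem [16], a nonzero algebraic integer of degree at most $D$ that is not a root of unity has logarithmic Mahler measure $\gtrsim(\ln D)^{-3}$. So for large $D$, $x$ is a root of unity. Its order $q$ satisfies $\varphi(q)\le D$, hence $q\le2D^2$. The Diophantine condition gives

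$$|x-\lambda|\ge|\lambda^q-1|/q\gtrsim D^{-2\kappa-2}.$$

*Step 3: isolating $\lambda$.* Let $M=D^{2\kappa+4}$ and $p(z)=M^{-1}\sum_{k=0}^{M-1}(z/\lambda)^k$. For each root $x$ of $f$, and for $x=\bar\lambda$,

$$|p(x)|\le\frac2{M|x-\lambda|}=O(D^{-2}).$$

Taking the product over the roots of $f$ with multiplicity and over $\bar\lambda$, define

$$V(z)=\prod_x\frac{p(z)-p(x)}{1-p(x)}=\sum_kV_kz^k .$$

Then $f$ divides $V$, $V(\lambda)=1$, $V(\bar\lambda)=0$ and $\deg V<L$. Also $\sum|V_k|\le(1+O(D^{-2}))^{D+1}\le2$. Thus $\sum V_kJ_k=0$, while $\sum V_k\operatorname{Re}(\xi\lambda^k)=\xi/2$. By (8), $|\xi|\le4/L$. Using (8) again gives $|J_k|\le5/L<1$, so $J=0$. This proves the claim.

**Proof of (d).** If $\lambda$ has finite order $q$, the hypothesis gives $\varphi(q)\ge4$, and (a) applies. Otherwise, choose $k\ge1$ with $0<|\lambda^k-1|<1$. The lattices $(\lambda^k-1)^j(\mathbb Z+\lambda\mathbb Z)$ lie in $\mathbb Z[\lambda]$ and become arbitrarily fine as $j$ grows. So finitely many elements of $\mathbb Z[\lambda]$ of modulus at most 1 form a $\delta$-net of $\{|\zeta|\le1/2\}$. The ordering property supplies a walk to each of them. ∎
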